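# Divergent POD-Galerkin residuals and the limits of certified reduced-order receding horizon control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified reduced-order receding horizon control accepts a control when a residual-based performance bound is large enough, and otherwise enlarges the reduced space. We show that, for the continuous problem, this loop need not end.

We first consider the homogeneous heat equation and the energy-norm proper orthogonal decomposition (POD) of its own trajectory on $(0,\infty)$. For initial values of exact Sobolev order $s\in(0,1)$ that satisfy a spectral density condition, the squared $L^2(V')$-residual of the Galerkin model equals $\tau_r^{1-1/s}$ up to logarithmic factors, where $\tau_r$ is the POD tail. For a constant initial value on an interval or a square, the error decays at least like $e^{-(\pi/2-o(1))\sqrt r}$ and the residual grows like the reciprocal of the error. For initial values of finite energy, the residual tends to zero.

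We then treat all equations with a fixed self-adjoint principal part, bounded time-varying lower-order terms and distributed controls. For each of them we construct an $L^2$ initial value for which the algorithm of Azmi, Kartmann and Volkwein, run with exact optimal snapshots, rejects the first control at every POD rank.

## 1. Introduction

Receding horizon control (RHC) stabilizes an evolution equation by solving a sequence of finite-horizon control problems. For partial differential equations these problems are expensive, so the full-order model (FOM) is often replaced by a Galerkin reduced-order model (ROM). The resulting control must then be certified for the FOM.

Azmi, Kartmann and Volkwein [1] give such a certificate for time-varying parabolic equations. They bound the performance of the reduced control from below by means of $L^2(V')$-norms of residuals. If the bound is too small, they refine the ROM by a POD of the optimal trajectories. Termination rests on the statement that Galerkin solutions converge in $W(0,T)=L^2(0,T;V)\cap H^1(0,T;V')$ for every orthonormal basis of $V$, with no regularity beyond that of the weak solution.

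In this paper we ask how much regularity is really needed. It turns out that the residual can diverge even when the basis is computed from the very trajectory that is being approximated.

### 1.1. Related works

Residual estimators for parabolic ROMs are standard [6]. They are used to certify predictive control in [1, 4, 9]. The POD convergence results in [2, 7, 11] that involve the time derivative assume additional regularity or use derivative snapshots. Pointwise-in-time effects of omitting such snapshots are studied in [10].

The closest negative result is due to Tantardini and Veeser [17]. They show that Galerkin semidiscretizations are quasi-optimal if and only if the $H$-orthogonal projections are uniformly bounded in $V$. This concerns the worst data for given spaces. It does not decide what happens for the single trajectory that generates the spaces. For POD spaces, the projection norm enters the estimates of [3]. It is avoided in parts of [13, 16], and its boundedness is left open in [13]. To our knowledge, divergence of the residual of a POD model along its own trajectory has not been shown before.

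Section 3 uses the Cauchy matrix form of balanced symmetric systems [14, 15]. In that language, the Galerkin model is a singular perturbation approximation [12]. We also use a lemma of Ganelius [5, 8]. Section 4 is a gliding hump construction.

### 1.2. Contributions

1. We derive an exact formula for the residual of the POD-Galerkin model of $\partial_ty+A_0y=0$, with the POD taken in $L^2(0,\infty;V)$. Under Assumption 3.3, of order $s<1$, the squared residual is $\tau_r^{1-1/s}$ up to logarithms. For $y_0\in V$ it tends to zero. Hence $V$ is the sharp threshold in the Sobolev scale (Theorem 3.5).

2. It follows that [1, Theorem 3.12, Lemma 4.7, Theorem A.2] do not hold as stated. They fail for the one-dimensional heat equation with $y_0(x)=x$ (Corollary 3.6).

3. For every equation satisfying Assumption 2.1, we construct $y_0\in H$ such that the POD update of [1, Lemma 4.8, Remark 4.9] is rejected at every rank (Theorem 4.3). This covers the whole example class of [1, Section 5].

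4. We record a repair. If the current state lies in $V$ and is included in an exhausting sequence of reduced spaces, the fully reduced performance bound converges to the exact index (Proposition 4.5).

The reliability of the estimators in [1] is not in question. Neither is [1, Theorem 4.4], which assumes consistency of the ROM. Our results show when that assumption fails.

### 1.3. Outline

Section 2 reduces the performance test to a single residual. Section 3 determines this residual for the heat equation, and Section 4 treats the RHC algorithm. Examples follow in Section 5.

### 1.4. Notation and preliminaries

Let $V\hookrightarrow H\hookrightarrow V'$ be a Gelfand triple of real, infinite-dimensional, separable Hilbert spaces with compact embeddings. Define $A_0$ by $\langle A_0v,w\rangle_{V',V}=\langle v,w\rangle_V$. Its domain $D$ in $H$ carries the norm $|A_0\cdot|_H$. Its eigenvalues are $\mu_k\to\infty$, with $H$-orthonormal eigenfunctions $\varphi_k$.

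For a finite-dimensional $W\subset V$, let $\Pi_W$ and $P_W$ be the $H$-orthogonal and the $V$-orthogonal projection onto $W$. We write $v\otimes w=\langle w,\cdot\rangle_V\,v$. The constants $c,C>0$ never depend on the reduced space.

## 2. The reduced-order model and the performance test

**Assumption 2.1.** We have $A(t)=A_0+A_1(t)$, where $A_1$ and its adjoint $A_1'$ belong to $L^\infty(0,\infty;\mathcal L(V,H))$. Moreover, $B\in L^\infty(0,\infty;\mathcal L(U,H))$ with $U$ finite-dimensional.

Fix a horizon and a sampling time $T\ge\delta>0$, a weight $\lambda>0$, and a convex lower semicontinuous $g:U\to[0,\infty]$ with $g(0)=0$. The finite-horizon problem is
$$
\min_u\int_0^T\tfrac12|y|_H^2+\tfrac\lambda2|u|_U^2+g(u)\,dt\quad\text{s.t.}\quad\partial_ty+Ay=Bu,\quad y(0)=y_0 .
$$
Its value is $V_T(0,y_0)$ and its solution is $(\bar y,\bar u)$. The adjoint state solves $-\partial_t\bar p+A'\bar p=\bar y$ with $\bar p(T)=0$. The ROM on $W$ tests the equations with $W$ and starts from $\Pi_Wy_0$. Its quantities carry a superscript $r$.

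We use two standard estimates. Let $z$ solve $\partial_tz+Az=f$, either in $V'$ or in the Galerkin sense. Testing with $z$ and with $\partial_tz$ gives
$$
|z|_{C(H)}+|z|_{L^2(V)}\le C\big(|z(0)|_H+|f|_{L^1(H)}\big),\tag{2.1}
$$
$$
|z|_{C(V)}+|\partial_tz|_{L^2(H)}\le C\big(|z(0)|_V+|f|_{L^2(H)}\big).\tag{2.2}
$$
For the FOM, the right-hand side of (2.2) also bounds $z$ in $\mathscr Z:=H^1(0,T;H)\cap L^2(0,T;D)$. The same estimates hold for the adjoint equation.

By strong convexity, the optimal control depends Lipschitz continuously on the uncontrolled trajectory in $L^2(H)$. Comparison with $u=0$ gives $\frac\lambda2|\bar u^r|^2_{L^2}\le V_T^r(0,y_0)\le C|y_0|_H^2$.

At the first step, [1, Algorithm 2] accepts $\bar u^r$ if $\underline\alpha\ge\tilde\alpha$, where $\tilde\alpha>0$ is prescribed and
$$
\underline\alpha=\frac{V_T^r(0,y_0)-\Delta_{V_T}(0,y_0,0)-V_T^r(\delta,y_1)-\Delta_{V_T}(\delta,y_1,\Delta_1)}{\mathcal J}.\tag{2.3}
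$$
There are two versions of this index.

- In the first, $y_1$ is the FOM successor state, $\Delta_1=0$, and $\mathcal J$ is the FOM cost on $(0,\delta)$.
- In the *fully reduced* version, $y_1=\bar y^r(\delta)$, $\Delta_1$ is the state estimator, and $\mathcal J$ is the reduced cost plus its estimator.

The value function estimator $\Delta_{V_T}\ge0$ is defined in [1, Corollary 3.7]. Let $\mathcal R_y=B\bar u^r-A\bar y^r-\partial_t\bar y^r$. The estimator contains the term $\frac12|\mathcal R_y|_{L^2(V')}\bar\Delta_p$. Its definition through [1, Lemmas 3.2, 3.3, Theorem 3.4] gives $\bar\Delta_p\ge c|\mathcal R_y|_{L^2(V')}$. Therefore
$$
\Delta_{V_T}(0,y_0,0)\ge c\,|\mathcal R_y|_{L^2(0,T;V')}^2 .\tag{2.4}
$$
Our negative results use no other property of the estimator.

Let $z$ be the Galerkin solution on $W$ of $\partial_tz+A_0z=0$ with $z(0)=\Pi_Wy_0$, and set
$$
\rho(y_0,W):=|\partial_tz+A_0z|_{L^2(0,T;V')}.
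$$

**Lemma 2.2.** *Under Assumption 2.1,*
$$
\big|\,|\mathcal R_y|_{L^2(V')}-\rho(y_0,W)\big|\le C|y_0|_H .
$$
*There is $K_0$, independent of $y_0$ and $W$, such that both indices (2.3) are negative whenever $\rho(y_0,W)>K_0|y_0|_H$.*

*Proof.* The difference $w=\bar y^r-z$ is the Galerkin solution of $\partial_tw+Aw=f$ with $w(0)=0$ and $f=B\bar u^r-A_1z$. We have $|f|_{L^2(H)}\le C|y_0|_H$ and
$$
\mathcal R_y+\partial_tz+A_0z=f-\partial_tw-Aw .
$$
So the first claim follows from (2.2). By (2.4), the numerator in (2.3) is at most $C|y_0|_H^2-c|\mathcal R_y|^2_{L^2(V')}$, which gives the second. ∎

## 3. The POD-Galerkin residual for the heat equation

Let $y(t)=e^{-tA_0}y_0$, where $y_0\in H$ is not a finite sum of eigenfunctions. In this section we choose the eigenfunctions suitably and discard those orthogonal to $y_0$, so that
$$
y_0=\sum_kc_k\varphi_k,\qquad c_k>0,\qquad\mu_1<\mu_2<\cdots .
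$$
We replace $V$ and $H$ by the closed spans of the remaining $\varphi_k$. This changes none of the norms below.

The POD operator on $V$ is $X=\int_0^\infty y\otimes y\,dt$. It has finite trace. It is injective by uniqueness of Dirichlet series. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its eigenvalues and $(v_j)$ an orthonormal eigenbasis. Put
$$
V_r=\operatorname{span}\{v_1,\dots,v_r\},\qquad P_r=P_{V_r},\qquad\tau_r=\sum_{j>r}\sigma_j,\qquad d_r=\sum_{j>r}\sigma_j|v_j|_H^2 .
$$
Let $y^r$ be the Galerkin solution on $V_r$, and let $\mathcal R=\partial_ty^r+A_0y^r$. Unless stated otherwise, time integrals in this section are over $(0,\infty)$.

### 3.1. Residual and error representations

Let $M=A_0^{-1}$, so that $\langle Mv,w\rangle_V=\langle v,w\rangle_H$ and $|f|_{V'}=|Mf|_V$. Put $m=My_0$ and $m_j=\langle m,v_j\rangle_V$. Since $\partial_tMy=-y$, integrating $\partial_t(My\otimes My)$ gives
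$$
MX+XM=m\otimes m,\qquad\text{that is,}\qquad\langle Mv_i,v_j\rangle_V=\frac{m_im_j}{\sigma_i+\sigma_j}.\tag{3.1}
$$
As $M$ is positive definite, all $m_j$ are nonzero and the $\sigma_j$ are distinct.

With $M_r=P_rM|_{V_r}$, the ROM reads $M_r\partial_ty^r+y^r=0$ and $M_ry^r(0)=P_rm$. Hence $\int y^r\otimes y^r\,dt$ solves the compression of (3.1) to $V_r$. This Lyapunov equation is uniquely solvable, so
$$
\int y^r\otimes y^r\,dt=X|_{V_r}.\tag{3.2}
$$

Let $w_l$ be $V$-orthonormal eigenvectors of $M_r$, with eigenvalues $1/\theta_l$. The $\theta_l$ are the Ritz values of $A_0$, and
$$
y^r=\sum_{l\le r}\beta_le^{-\theta_lt}w_l,\qquad\beta_l=\theta_l\langle m,w_l\rangle_V .
$$
Since (3.2) is invertible, the $\theta_l$ are distinct and $\beta_l\neq0$. Set
$$
a_i=\langle M_r^{-1}v_i,v_i\rangle_V,\qquad\Theta_r=\sum_{l\le r}\theta_l=\sum_{i\le r}a_i .
$$
If $v_i\in D$, then $M_r^{-1}v_i=\Pi_{V_r}A_0v_i$, and therefore
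$$
a_i=|\Pi_{V_r}A_0v_i|_H^2\le|A_0v_i|_H^2.\tag{3.3}
$$

**Lemma 3.1 (Residual representation).** *With $b_i(x)=\prod_{k\le r,\,k\ne i}\frac{\sigma_k-x}{\sigma_k+x}$, we have*
$$
|\mathcal R|_{L^2(V')}^2=\sum_{i\le r<j}a_i\,\sigma_j|v_j|_H^2\Big(\frac{2\sigma_i\,b_i(\sigma_j)}{\sigma_i+\sigma_j}\Big)^2 .
$$
*In particular, if $\sigma_{n+1}\le\sigma_r/(4r)$, then*
$$
\Theta_rd_n\le|\mathcal R|_{L^2(V')}^2\le4\Theta_rd_r.\tag{3.4}
$$

*Proof.* Galerkin orthogonality gives
$$
M\mathcal R=(I-P_r)M\partial_ty^r=-(I-P_r)MM_r^{-1}y^r.\tag{3.5}
$$
By (3.2),
$$
|\mathcal R|_{L^2(V')}^2=\sum_{i\le r<j}\sigma_i\langle MM_r^{-1}v_i,v_j\rangle_V^2 .
$$
Consider the partial fraction expansion
$$
\ell_i(x):=\frac{2\sigma_i}{\sigma_i+x}\frac{b_i(x)}{b_i(\sigma_i)}=\sum_{k\le r}\frac{\Gamma_{ki}}{x+\sigma_k}.
$$
For $k\le r$ we have $\ell_i(\sigma_k)=\delta_{ik}$. Thus $\Gamma$ is the inverse of the matrix $(1/(\sigma_i+\sigma_k))_{i,k\le r}$. The residue at $-\sigma_i$ is $\Gamma_{ii}=2\sigma_i/b_i(\sigma_i)^2$. From (3.1) we obtain
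$$
\langle MM_r^{-1}v_i,v_j\rangle_V=\frac{m_j}{m_i}\ell_i(\sigma_j),\qquad a_i=\frac{2\sigma_i}{m_i^2b_i(\sigma_i)^2},\qquad m_j^2=2\sigma_j|v_j|_H^2 .
$$
This proves the identity.

The bracket in the identity is at most $2$. For $j>n$ it is at least
$$
2\prod_{k\le r}\frac{\sigma_k-\sigma_j}{\sigma_k+\sigma_j}\ge2\Big(1-\frac{2r\sigma_j}{\sigma_r}\Big)\ge1 .
$$
This gives (3.4). ∎

To bound $\Theta_r$ and $d_n$ from below, we need the following auxiliary estimate.

**Lemma 3.2 (Galerkin error).** *We have*
$$
\tau_r\le|y-y^r|^2_{L^2(V)}\le(2r+1)\tau_r,\qquad|y-y^r|_{L^2(H)}^2\le d_r .
$$

*Proof.* All inner products are those of $V$. Fix $l$ and write
$$
w=w_l,\qquad\nu=1/\theta_l,\qquad G=(M+\nu)^{-1},\qquad q=(M-\nu)w\in V_r^\perp .
$$
By (3.2) and (3.1),
$$
\xi_l:=\int(y-y^r)\langle y^r,w\rangle\,dt=\langle m,w\rangle Gm-Xw=GXq .
$$
Put $\gamma_l=\langle Xq,Gq\rangle$. Since $Xq\perp w$ and $Gq=w-2\nu Gw$, we find
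$$
\langle\xi_l,w\rangle=-\frac{\gamma_l}{2\nu},\qquad\langle M\xi_l,w\rangle=\frac{\gamma_l}2 .
$$
Expand $|y-y^r|^2=|y|^2-|y^r|^2-2\langle y-y^r,y^r\rangle$ in both norms and use (3.2). This yields
$$
|y-y^r|_{L^2(V)}^2=\tau_r+\sum_l\theta_l\gamma_l,\qquad|y-y^r|_{L^2(H)}^2=d_r-\sum_l\gamma_l .
$$
It remains to show that $0\le\gamma_l\le2\nu\tau_r$.

By (3.1), $GX+XG=G(m\otimes m+2\nu X)G\ge0$. Let $\hat G$ and $\hat X$ be the compressions of $G$ and $X$ to $V_r^\perp$. The operator $\hat G$ is positive and boundedly invertible. Since $X$ commutes with $P_r$, the operator
$$
\tfrac12\hat G^{-1/2}(\hat G\hat X+\hat X\hat G)\hat G^{-1/2}
$$
is nonnegative. Its trace is $\tau_r$, so its norm is at most $\tau_r$. Hence $0\le\gamma_l\le\tau_r\langle Gq,q\rangle$. Finally,
$$
\langle Gq,q\rangle=-2\nu\langle w,Gq\rangle\le2\nu,
$$
because $\|G(M-\nu)\|\le1$. ∎

### 3.2. Growth of the residual

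**Assumption 3.3.** There are $s\in(0,1)$ and $p>0$ such that:

- **(a)** $c\Lambda^{-s}\le\sum_{\mu_k>\Lambda}c_k^2\le C\Lambda^{-s}$ for all $\Lambda\ge\mu_1$.
- **(b)** There are indices $k_1<k_2<\cdots$ with $\sqrt{\mu_{k_{i+1}}}-\sqrt{\mu_{k_i}}\ge c$ and $\mu_{k_i}+c_{k_i}^{-2}\le Ci^p$.

By (a), $y_0\in D(A_0^{s'/2})$ exactly when $s'<s$. Condition (b) excludes lacunary expansions.

We use two known facts. First, for distinct $\theta_1,\dots,\theta_r>0$ and $\mu>0$, the classical Müntz distance formula states that
$$
\operatorname{dist}_{L^2(0,\infty)}\big(e^{-\mu t},\operatorname{span}\{e^{-\theta_lt}\}\big)^2=\frac{\mathfrak b(\mu)^2}{2\mu},\qquad\mathfrak b(\mu)=\prod_{l\le r}\frac{\mu-\theta_l}{\mu+\theta_l}.\tag{3.6}
$$
Second, by Ganelius' lemma [5, 8], for every $\gamma>0$ and all large $r$ there are $x_1,\dots,x_r>0$ with
$$
\max_{0\le x\le1}x^\gamma\prod_{l\le r}\Big|\frac{x-x_l}{x+x_l}\Big|\le C_\gamma e^{-\pi\sqrt{\gamma r}}.\tag{3.7}
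$$

**Lemma 3.4.** *Under Assumption 3.3:*

1. *$\tau_r\le C_{s'}e^{-\pi\sqrt{2s'r}}$ for every $s'\in(0,s)$.*
2. *$c\,(r\tau_r)^{-1/s}\le\Theta_r\le Cr\sigma_r^{-1/s}$.*
3. *$d_r\ge c\,r^{-3p-2}\sigma_r$.*

*Proof.* (1) Take arbitrary distinct nodes $\theta_l$ and project $y$ in time onto the $r$ exponentials $e^{-\theta_lt}$. The result takes values in a subspace of $V$ of dimension at most $r$. Optimality of the POD and (3.6) give
$$
\tau_r\le\tfrac12\sum_kc_k^2\mathfrak b(\mu_k)^2 .
$$
By continuity this also holds for repeated nodes. Choose $\theta_l=\mu_1/x_l$ from (3.7) with $\gamma=s'/2$. Then $\mathfrak b(\mu)^2\le C\mu^{s'}e^{-\pi\sqrt{2s'r}}$ for $\mu\ge\mu_1$, and $\sum_k c_k^2\mu_k^{s'}<\infty$.

From now on, $\theta_l$ are the Ritz values. Every Fourier coefficient of $y^r$ is a combination of the $e^{-\theta_lt}$. So (3.6) and Lemma 3.2 give
$$
\sum_kc_k^2\mathfrak b(\mu_k)^2\le2(2r+1)\tau_r,\qquad\sum_k\frac{c_k^2}{\mu_k}\mathfrak b(\mu_k)^2\le2d_r.\tag{3.8}
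$$

(2) For $\mu>4\Theta_r$ we have $\mathfrak b(\mu)\ge1-2\Theta_r/\mu\ge\frac12$. The first inequality in (3.8) and Assumption 3.3(a) now give $c\,\Theta_r^{-s}\le r\tau_r$. The upper bound follows from (3.3) and Lemma A.1.

(3) Let $\mathfrak b_l$ be $\mathfrak b$ without its $l$-th factor. Choose $v\in w_l+\operatorname{span}\{w_i:i\ne l\}$ so that $\langle y^r,v\rangle_V$ is the error of the best approximation of $\beta_le^{-\theta_lt}$ by the other exponentials. Since $|v|_V\ge1$, (3.2) and (3.6) give
$$
\sigma_r\le\langle Xv,v\rangle_V=\frac{\beta_l^2}{2\theta_l}\mathfrak b_l(\theta_l)^2=\langle Xw_l,w_l\rangle_V\,\mathfrak b_l(\theta_l)^2\le\sigma_1\mathfrak b_l(\theta_l)^2 .
$$
By Assumption 3.3(b) and the pigeonhole principle, some $k\in\{k_1,\dots,k_{r+1}\}$ satisfies $|\sqrt{\mu_k}-\sqrt{\theta_l}|\ge c/2$ for all $l$. For this $k$ we have $\theta_l/|\mu_k-\theta_l|\le1+2\sqrt{\mu_k}/c$. Therefore
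$$
\frac1{|\mathfrak b(\mu_k)|}=\Big|1+\sum_{l\le r}\frac{2\theta_l}{\mathfrak b_l(\theta_l)(\mu_k-\theta_l)}\Big|\le Cr\sqrt{\mu_k/\sigma_r}.
$$
The second inequality in (3.8) yields
$$
d_r\ge c\,c_k^2\mu_k^{-2}r^{-2}\sigma_r\ge c\,r^{-3p-2}\sigma_r .\qquad∎
$$

**Theorem 3.5 (Size of the residual).** *Let $V_r$ be the POD spaces of $e^{-tA_0}y_0$ in $L^2(0,\infty;V)$, and let $T>0$.*

1. *Under Assumption 3.3, put $L_r=\log(1/\tau_r)$. Then $L_r\ge(\pi\sqrt{2s}-o(1))\sqrt r$, and for all large $r$,*
$$
\tau_r\le|y-y^r|^2_{L^2(V)}\le(2r+1)\tau_r,\qquad L_r^{-C}\,\tau_r^{1-1/s}\le\rho(y_0,V_r)^2\le L_r^{C}\,\tau_r^{1-1/s}.
$$
2. *If instead $y_0\in V$, then $\rho(y_0,V_r)\to0$.*

*Proof.* (1) The statements on $L_r$ and on the error are Lemma 3.4(1) and Lemma 3.2.

By Lemma 3.4(1), $r\le CL_r^2$, and $\tau_{n'}\le\tau_r/2$ for some $n'\le CL_r^2$. Thus $\tau_r\le2n'\sigma_r$, that is,
$$
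\sigma_r\ge cL_r^{-2}\tau_r .
$$
Since $d_r\le\tau_r/\mu_1$, the upper bound follows from (3.4) and Lemma 3.4(2).

For the lower bound, let $n$ be the largest index with $\sigma_n>\sigma_r/(4r)$. Then $\tau_{n-1}\ge\sigma_n\ge cL_r^{-4}\tau_r$, so $n\le CL_r^2$ by Lemma 3.4(1). Now (3.4) and Lemma 3.4(2),(3) give
$$
|\mathcal R|_{L^2(0,\infty;V')}^2\ge\Theta_rd_n\ge c\,(r\tau_r)^{-1/s}n^{-3p-2}L_r^{-4}\tau_r\ge L_r^{-C}\tau_r^{1-1/s}.
$$
The times after $T$ contribute only a bounded amount. Indeed, by (3.5),
$$
\int_T^\infty|\mathcal R|_{V'}^2\,dt\le C\int_T^\infty|\partial_ty^r|_H^2\,dt=\tfrac C2|y^r(T)|_V^2\le\frac CT|y_0|_H^2 .
$$

(2) Now $y\in L^2(D)$. The functions $\psi_i=\sigma_i^{-1/2}\langle y,v_i\rangle_V$ are orthonormal in $L^2(0,\infty)$, and $\sigma_i^{1/2}v_i=\int y\psi_i\,dt$. By (3.2), (3.3) and Bessel's inequality,
$$
|\partial_ty^r|_{L^2(H)}^2=\sum_{i\le r}\sigma_ia_i\le\sum_i\sigma_i|A_0v_i|_H^2\le|A_0y|_{L^2(H)}^2=\tfrac12|y_0|_V^2 .
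$$
By (3.5), $\rho(y_0,V_r)\le\|(I-P_r)M\|_{\mathcal L(H,V)}\,|y_0|_V$. This tends to zero because $M:H\to V$ is compact. ∎

**Corollary 3.6.** *Let $V=H_0^1(0,\pi)$, $H=L^2(0,\pi)$, $A_0=-\partial_x^2$ and $y_0(x)=x$. The POD basis above is a complete orthonormal basis of $V$. For every control problem satisfying Assumption 2.1 with this $A_0$ and $y_0$,*
$$
|\mathcal R_y|_{L^2(V')}\ge e^{(\pi/2-o(1))\sqrt r},\qquad|\partial_t\bar y^r|_{L^2(V')}\to\infty,
$$
*and both indices (2.3) are negative for all large $r$.*

*Proof.* Here $\mu_k=k^2$ and $c_k=\sqrt{2\pi}/k$ for all $k$. So no eigenfunction is discarded, and Assumption 3.3 holds with $s=\frac12$. Apply Theorem 3.5 and Lemma 2.2. The terms of $\mathcal R_y$ other than $\partial_t\bar y^r$ are bounded in $L^2(V')$ by (2.1). ∎

**Remark 3.7.** This example contradicts the $W(0,T)$-convergence asserted in [1, Theorems 3.12 and A.2]. For $A_1=0$ and large $T$, the exact performance index is positive by [1, Proposition 2.8]. So the example also contradicts [1, Lemma 4.7]. The proof of [1, Theorem A.2] identifies the norms of $\partial_ty^r$ in $V'$ and in $V_r'$. In general these norms differ by a factor of up to $\|\Pi_{V_r}\|_{\mathcal L(V)}$; see [17].

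## 4. Non-termination of the reduced RHC algorithm

We return to Assumption 2.1 and to the full sequence of eigenfunctions. The update in [1] does not use the uncontrolled trajectory. Its snapshots are $\bar y$ and $\bar p$, together with the optimal state and adjoint of the next problem. That problem starts from $\bar y(\delta)$ at time $\delta$, and we shift its solution to $(0,T)$.

Fix any selection $S$ of these four snapshots that contains $\bar y$. For an initial value $\zeta\in H$, put
$$
X[\zeta]=\sum_{f\in S}\int_0^Tf\otimes f\,dt .
$$
A *POD space of rank $r$* is spanned by $r$ orthonormal eigenvectors for the $r$ largest eigenvalues of $X[\zeta]$. Any choice is allowed in case of ties. By (2.1), the map $X[\cdot]:H\to\mathcal L(V)$ is Lipschitz on bounded sets.

If $\zeta\in V$, all snapshots lie in $\mathscr Z$, and $\langle f,v\rangle_V=\langle A_0f,v\rangle_H$. Hence $X[\zeta]$ extends to a bounded map $H\to D$. It is then compact on $H$, has the same nonzero spectrum as on $V$, and the corresponding eigenvectors lie in $D$. Moreover, $\zeta$ lies in the $V$-closure of its range, because $\bar y\in C([0,T];V)$.

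### 4.1. Adding one high-frequency mode

Let $\zeta\in V$ and $\kappa>0$. Put
$$
\epsilon=\sqrt{2\kappa},\qquad\zeta_k=\zeta+\epsilon\varphi_k,\qquad X=X[\zeta],\qquad Q_k=\langle\varphi_k,\cdot\rangle_H\,\varphi_k .
$$
The projection $Q_k$ is orthogonal in both $H$ and $V$.

**Lemma 4.1.** *Let $\xi_k\to0$ in $H$. As $k\to\infty$,*
$$
X[\zeta_k+\xi_k]-X-\kappa Q_k\to0\quad\text{in }\mathcal L(V),\tag{4.1}
$$
$$
X[\zeta_k]-X-\langle\varphi_k,\cdot\rangle_H(\kappa\varphi_k+\epsilon\zeta)\to0\quad\text{in }\mathcal L(H).\tag{4.2}
$$

*Proof.* By the Lipschitz property we may take $\xi_k=0$. Let $h_k=\epsilon e^{-\mu_kt}\varphi_k$. Then $A_1h_k$ is bounded in $L^2(H)$ and tends to zero in $L^1(H)$. Both $h_k$ and $tA_1h_k$ tend to zero in $L^2(H)$. By (2.1), the uncontrolled trajectories converge in $L^2(H)$, so the optimal controls satisfy $\bar u_k\to\bar u$.

Write the optimal state as $\bar y_k=f_k+h_k$, and put $e_k=f_k-\bar y$. Then
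$$
\partial_te_k+Ae_k=B(\bar u_k-\bar u)-A_1h_k,\qquad e_k(0)=0 .
$$
So $e_k$ is bounded in $\mathscr Z$ and tends to zero in $L^2(V)$. Applying (2.2) to $te_k$ shows that $te_k\to0$ in $\mathscr Z$. In particular, $e_k\to0$ in $L^1(D)$ and $\bar y_k(\delta)\to\bar y(\delta)$ in $V$.

It follows that the other three snapshots converge in $\mathscr Z$. Their contributions to $X[\zeta_k]$ therefore converge in $\mathcal L(H,V)$. So does $\int f_k\otimes f_k\,dt$, since its distance from $\int\bar y\otimes\bar y\,dt$ is at most
$$
|e_k|_{L^2(V)}|f_k|_{L^2(D)}+|\bar y|_{C(V)}|e_k|_{L^1(D)} .
$$

The remaining part of $X[\zeta_k]v$ is
$$
\epsilon\langle\varphi_k,v\rangle_H\int_0^T\mu_ke^{-\mu_kt}(h_k+f_k)\,dt+\epsilon\varphi_k\int_0^Te^{-\mu_kt}\langle f_k,v\rangle_V\,dt .
$$
The last term has norm $O(\mu_k^{-1/2})$ in both $\mathcal L(H)$ and $\mathcal L(V)$. The term with $h_k$ equals $\kappa(1-e^{-2\mu_kT})Q_kv$. The vector $\int_0^T\mu_ke^{-\mu_kt}f_k\,dt$ is bounded in $V$. It tends to $\zeta$ in $H$, because $f_k(0)=\zeta$ and $f_k$ is bounded in $H^1(H)$. Finally, the functional $\langle\varphi_k,\cdot\rangle_H$ has norm $\mu_k^{-1/2}$ on $V$. This proves both limits. ∎

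The term $\epsilon\zeta$ in (4.2) drives the construction. The new POD mode acquires a low-frequency component that is negligible in $V$ but not in $H$.

Let $E_\vartheta[\zeta]$ be the span of the eigenvectors of $X[\zeta]$ with eigenvalue above $\vartheta$. For $\vartheta>\vartheta'>0$, define
$$
\rho_*(\zeta;\vartheta,\vartheta')=\inf\big\{\rho(\zeta,W):\ W\text{ is }X[\zeta]\text{-invariant},\ E_\vartheta[\zeta]\subset W\subset E_{\vartheta'}[\zeta]\big\}.
$$
Call a positive number *regular for $\zeta$* if it is not an eigenvalue of $X[\zeta]$. Call $(\zeta,\kappa,\vartheta)$ *admissible* if $\zeta\in V\setminus D$, the numbers $\kappa>\vartheta$ are regular for $\zeta$, and
$$
\operatorname{dist}_H(\zeta,E_\vartheta[\zeta])\,\big|(\kappa-X[\zeta])^{-1}\zeta\big|_H<1.\tag{4.3}
$$

**Lemma 4.2.** *Let $\zeta\in V\setminus D$. Let $\kappa$ and $\vartheta>\vartheta'$ be distinct and regular for $\zeta$, and let $\xi_k\to0$ in $H$.*

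- **(a)** *We have $\liminf_k\rho_*(\zeta_k+\xi_k;\vartheta,\vartheta')\ge\rho_*(\zeta;\vartheta,\vartheta')$. For large $k$, the number $\vartheta$ is regular for $\zeta_k+\xi_k$, and $\dim E_\vartheta[\zeta_k+\xi_k]=\dim E_\vartheta[\zeta]+\mathbf 1_{\kappa>\vartheta}$.*
- **(b)** *If $(\zeta,\kappa,\vartheta)$ is admissible, then $\rho_*(\zeta_k;\vartheta,\vartheta')\to\infty$.*
- **(c)** *Let $\kappa'<\kappa$ be regular for $\zeta$. For every sufficiently small $\vartheta''$ that is regular for $\zeta$, the triple $(\zeta_k,\kappa',\vartheta'')$ is admissible for all large $k$.*

*Proof.* We pass to subsequences freely. Put $\hat\varphi_k=\mu_k^{-1/2}\varphi_k$.

*Step 1: the invariant subspaces in $V$.* By compactness, $XQ_k\to0$ in $\mathcal L(V)$. Let $v_k$ be $V$-normalized eigenvectors of $X[\zeta_k+\xi_k]$ whose eigenvalues tend to some $\sigma>0$. By (4.1),
$$
(\sigma-\kappa)Q_kv_k\to0,\qquad(\sigma-X)(I-Q_k)v_k\to0 .
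$$
If $\sigma=\kappa$, then $v_k=\pm\hat\varphi_k+o(1)$ in $V$. Otherwise $v_k$ converges to an eigenvector of $X$ with eigenvalue $\sigma$.

Conversely, $\hat\varphi_k$ and each fixed eigenvector of $X$ are approximate eigenvectors of $X[\zeta_k+\xi_k]$. If the corresponding eigenvalue exceeds $\vartheta$, their distance to $E_\vartheta[\zeta_k+\xi_k]$ tends to zero.

Now let $W_k$ compete in $\rho_*(\zeta_k+\xi_k;\vartheta,\vartheta')$. The dimensions are bounded because the traces are. Apply the above to orthonormal eigenbases of $W_k$. We obtain
$$
W_k=W_k^0\qquad\text{or}\qquad W_k=W_k^0\oplus\mathbb Rv_k\quad\text{with }v_k=\hat\varphi_k+o(1)\text{ in }V .
$$
Here a basis of $W_k^0$ converges in $V$ to a basis of a space $W$ that competes in $\rho_*(\zeta;\vartheta,\vartheta')$. Since $v_k\rightharpoonup0$, we have $P_{W_k}\to P_W$ strongly in both cases.

The second case occurs if $\kappa>\vartheta$. For $W_k=E_\vartheta[\zeta_k+\xi_k]$ it occurs only then, and $W=E_\vartheta[\zeta]$. This proves the last two claims in (a).

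*Step 2: bounded residuals.* Suppose that $\rho(\zeta_k+\xi_k,W_k)$ is bounded. The corresponding Galerkin solutions $z_k$ are bounded in $L^2(V)$, and hence in $W(0,T)$. Let $z$ be a weak limit. Then $z_k(0)\rightharpoonup z(0)$ in $H$.

From $z_k=P_{W_k}z_k$ we get $z(t)\in W$ for almost all $t$. Since $z\in C([0,T];H)$, this holds also at $t=0$. Testing with the convergent basis of $W_k^0$ shows that $z$ is the Galerkin solution on $W$ with $z(0)=\Pi_W\zeta$. Weak lower semicontinuity of the norm completes the proof of (a).

*Step 3: the new mode in $H$.* Let $\xi_k=0$ and $\kappa>\vartheta$, and put $w=\epsilon(\kappa-X)^{-1}\zeta$. Let $g_k=v_k/|v_k|_H$. By (4.2) and $X\varphi_k\to0$,
$$
(\kappa-X)\big(g_k-\langle\varphi_k,g_k\rangle_H(\varphi_k+w)\big)\to0\quad\text{in }H .
$$
The operator $\kappa-X$ is invertible on $H$. After rescaling $g_k$, we therefore have
$$
g_k=\varphi_k+w+o(1)\quad\text{in }H.\tag{4.4}
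$$
Moreover, $w\notin W$. Otherwise $\epsilon\zeta=(\kappa-X)w\in W\subset D$, which is excluded.

*Step 4: proof of (b).* Suppose that $\rho(\zeta_k,W_k)$ is bounded. Write $z_k(0)=w_k^0+\gamma_kg_k$ with $w_k^0\in W_k^0$. By (4.4), $\operatorname{dist}_H(g_k,W_k^0)\ge1-o(1)$. So we may assume $\gamma_k\to\gamma$ and $w_k^0\to w^0\in W$.

By Step 2, $w^0+\gamma w=z(0)\in W$. Hence $\gamma=0$, and $z_k(0)\to\Pi_W\zeta$ strongly in $H$. Since $z_k(0)=\Pi_{W_k}\zeta_k$,
$$
0=\langle\zeta_k-z_k(0),g_k\rangle_H\longrightarrow\epsilon\Big(1+\big\langle\zeta-\Pi_W\zeta,(\kappa-X)^{-1}\zeta\big\rangle_H\Big).
$$
The limit is positive by (4.3), because $E_\vartheta[\zeta]\subset W$. This is a contradiction.

*Step 5: proof of (c).* The operators $\kappa'-X[\zeta_k]$ are uniformly invertible on $H$ for large $k$. If not, there are $H$-unit vectors $q_k$ with $(\kappa'-X[\zeta_k])q_k\to0$. Testing (4.2) with $\varphi_k$ gives $(\kappa'-\kappa)\langle\varphi_k,q_k\rangle_H\to0$. Then $(\kappa'-X)q_k\to0$, which is impossible. So the second factor in (4.3) is bounded, independently of $\vartheta''$.

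By (4.4), $\zeta_k-\epsilon g_k\to\zeta-\epsilon w$ in $H$. Step 1 with threshold $\vartheta''<\kappa'$ then gives
$$
\limsup_k\operatorname{dist}_H(\zeta_k,E_{\vartheta''}[\zeta_k])\le\operatorname{dist}_H(\zeta-\epsilon w,E_{\vartheta''}[\zeta]).
$$
The right-hand side tends to zero as $\vartheta''\to0$, because $\zeta$ and $w$ lie in the closure of the range of $X$. Finally, $\zeta_k\in V\setminus D$, and $\vartheta''$ is regular for $\zeta_k$ by (a). ∎

### 4.2. Rejection at every rank

**Theorem 4.3 (Non-termination).** *Let Assumption 2.1 hold. Fix any $T\ge\delta>0$, $\lambda>0$, $g$, and snapshot selection $S$ as above.*

1. *There is a dense set of $y_0\in H$ for which $X[y_0]$ has infinite rank and $\rho(y_0,V_r)\to\infty$ for every choice of POD spaces $V_r$.*
2. *For some of these $y_0$, both indices (2.3) are negative for every $r\ge1$ and every POD space of rank $r$.*

*For the initial values in (2), Algorithm 2 of [1] with this POD update never leaves $t=0$, whatever $\tilde\alpha>0$ and whatever finite ranks are chosen.*

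*Proof.* Take any $\zeta^0\in V\setminus D$. We first choose an admissible triple $(\zeta^0,\kappa_1,\vartheta_1)$.

- For (1), let $\kappa_1$ be regular and arbitrarily small. Then (4.3) holds for all small regular $\vartheta_1$.
- For (2), fix $\vartheta_1>\|X[\zeta^0]\|_{\mathcal L(V)}$ and take $\kappa_1$ so large that (4.3) holds. Then $E_{\vartheta_1}[\zeta^0]=\{0\}$.

Write $\epsilon_n=\sqrt{2\kappa_n}$ and $N=K_0(|\zeta^0|_H+2\epsilon_1)$, with $K_0$ from Lemma 2.2. Set $\bar k_1=1$.

Suppose that $(\zeta^{n-1},\kappa_n,\vartheta_n)$ is admissible, and that $\bar k_n$ and $\eta_1,\dots,\eta_{n-1}>0$ have been chosen. Pick $\kappa_{n+1}<\vartheta_n$, regular for $\zeta^{n-1}$, with
$$
\epsilon_{n+1}\le2^{-n}\min\{\epsilon_1,\eta_1,\dots,\eta_{n-1}\}.
$$
Pick $\vartheta_{n+1}<\kappa_{n+1}$ by Lemma 4.2(c). By Lemma 4.2, there is $k_n\ge\bar k_n$ such that $\zeta^n=\zeta^{n-1}+\epsilon_n\varphi_{k_n}$ has the following properties:

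- $(\zeta^n,\kappa_{n+1},\vartheta_{n+1})$ is admissible, and $\vartheta_n$ is regular for $\zeta^n$;
- $\dim E_{\vartheta_n}[\zeta^n]=\dim E_{\vartheta_n}[\zeta^{n-1}]+1$;
- $\rho_*(\zeta^n;\vartheta_n,\vartheta_{n+1})>N+n$.

Now apply Lemma 4.2(a) to $\zeta^n$ and $\kappa_{n+1}$. It provides $\bar k_{n+1}$ and $\eta_n>0$ such that
$$
\rho_*(\tilde\zeta;\vartheta_n,\vartheta_{n+1})>N+n,\qquad\dim E_{\vartheta_n}[\tilde\zeta]=\dim E_{\vartheta_n}[\zeta^n]\tag{4.5}
$$
for every $\tilde\zeta=\zeta^n+\epsilon_{n+1}\varphi_k+\xi$ with $k\ge\bar k_{n+1}$ and $|\xi|_H\le\eta_n$. This completes the induction step.

The sequence $\zeta^n$ converges in $H$ to some $y_0$ with $|y_0-\zeta^0|_H\le2\epsilon_1$. Since $\sum_{j\ge n+2}\epsilon_j\le\eta_n$, (4.5) holds for $\tilde\zeta=y_0$ and every $n$.

If $X[y_0]$ had finite rank, its range would compete in (4.5) for all large $n$, which is impossible. So the rank is infinite. Every POD space of rank $r\ge\dim E_{\vartheta_1}[y_0]$ lies between $E_{\vartheta_n}[y_0]$ and $E_{\vartheta_{n+1}}[y_0]$ for some $n$, and $n\to\infty$ as $r\to\infty$. As $V\setminus D$ is dense in $H$, this proves (1).

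For (2), we have $\dim E_{\vartheta_1}[y_0]=1$. Hence $\rho(y_0,V_r)>N\ge K_0|y_0|_H$ for all $r\ge1$, and Lemma 2.2 applies. The initial space $\{0\}$ of the algorithm is rejected as well, since then $V_T^r=0$. ∎

**Remark 4.4.** If $\bar p\in S$, the rejected controls converge to the optimal one. Indeed, $\bar y$ and $\bar p$ take values in the closure of $\bigcup_rV_r$. The Faedo–Galerkin argument in that closure shows that the Galerkin state for the control $\bar u$, and the Galerkin adjoint for the source $\bar y$, converge in $L^2(V)$. By strong convexity, their errors bound $|\bar u^r-\bar u|_{L^2}$. So it is the certificate that fails, and not the control.

### 4.3. A sufficient condition for acceptance

The following argument is elementary.

**Proposition 4.5.** *Let Assumption 2.1 hold, and let the current state $y_0\neq0$ lie in $V$. Let $V_r$ be nested finite-dimensional spaces that contain $y_0$ and have dense union in $V$. Then the fully reduced index (2.3) converges to the exact performance index of $\bar u$ from [1, Definition 4.2].*

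*Proof.* By (2.2), $\bar y^r$ is bounded in $C(V)\cap H^1(H)$. Hence $y_1=\bar y^r(\delta)\in V_r$ is bounded in $V$. So all reduced states and adjoints entering (2.3) are bounded in $L^2(V)\cap H^1(H)$, and all initial projection errors vanish.

Each residual has the form $\mathcal R=f-A_0z$, with $z(t)\in V_r$ and $f$ bounded in $L^2(H)$. Galerkin orthogonality gives $A_0^{-1}\mathcal R=(I-P_{V_r})A_0^{-1}f$. This tends to zero in $L^2(V)$, since $A_0^{-1}:H\to V$ is compact. Thus all estimators in (2.3) tend to zero.

By [1, Lemma 3.2, Theorem 3.4, Corollary 3.7], the control, the state and both values in (2.3) converge to their FOM counterparts. The costs on $(0,\delta)$ and on $(\delta,T)$ are lower semicontinuous, and their sum converges. So each of them converges, and the denominator converges too. ∎

If $y_0\in V$, all closed-loop states lie in $V$ by (2.2), and the proposition applies at every step. This limit is all that the proof of [1, Theorem 4.4] uses from its consistency assumption.

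## 5. Concrete examples

**Constant initial temperature.** Let $A_0=-\Delta$ with Dirichlet conditions, and let $y_0=1$.

- On $(0,\pi)$, the nonzero coefficients are $\sqrt{8/\pi}/k$ for odd $k$.
- On $(0,1)^2$, they are $8/(\pi^2kl)$ for odd $k$ and $l$. Here $\sum_{k^2+l^2>R^2}(kl)^{-2}\asymp1/R$, and the modes with $l=1$ verify Assumption 3.3(b).

In both cases Assumption 3.3 holds with $s=\frac12$. Theorem 3.5 gives, for large $r$,
$$
|y-y^r|_{L^2(V)}\le e^{-(\pi/2-o(1))\sqrt r},\qquad L_r^{-C}\le\rho(y_0,V_r)\,|y-y^r|_{L^2(V)}\le L_r^C .
$$
Up to logarithmic factors, every digit gained in the error is lost in the residual.

**Data close to $V$.** On $(0,\pi)$, the choice $c_k=k^{-s-1/2}$ satisfies Assumption 3.3 for any $s\in(0,1)$. So the condition $y_0\in V$ in Theorem 3.5(2) cannot be weakened to $y_0\in D(A_0^{s/2})$ for any $s<1$.

**Advection–diffusion–reaction equations.** The class in [1, Section 5] has $A_0=-\nu\Delta$ and $A_1v=av+b\cdot\nabla v$, with $a$, $b$ and $\nabla\cdot b$ bounded. Its actuators are indicator functions. Since $A_1'v=(a-\nabla\cdot b)v-b\cdot\nabla v$, Assumption 2.1 holds. If the POD uses the full $H^1$ inner product, take $A_0=\nu(I-\Delta)$ and absorb the shift in $A_1$.

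Theorem 4.3 therefore applies to the equation, actuators and squared $\ell^1$-cost of [1, Section 6]. The experiments there use a smooth initial value and a fixed finite element space, so they are consistent with our results.

## 6. Conclusion

For the heat equation and the energy-norm POD of its free trajectory, the Galerkin residual tends to zero for initial values of finite energy. Below that regularity it can diverge, at the rate given in Theorem 3.5. For the certified RHC algorithm, exact optimal snapshots do not ensure acceptance at any finite rank.

We have not determined the rate of divergence for the finite-horizon optimal snapshots. It also remains open whether their POD is eventually accepted for every $y_0\in V$ when the current state is not added to the basis.

## Appendix A. Regularity of the POD modes

**Lemma A.1.** *In the setting of Section 3, Assumption 3.3(a) implies $|A_0v_i|_H^2\le C\sigma_i^{-1/s}$ for all $i$.*

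*Proof.* Drop the index $i$, and put $\psi=\sigma^{-1/2}\langle y,v\rangle_V$. Then $|\psi|_{L^2}=1$, $v=\sigma^{-1/2}\int y\psi\,dt$, and
$$
\sigma\psi(t)=\int_0^\infty K(t+t')\psi(t')\,dt',\qquad K(t)=\sum_kc_k^2\mu_ke^{-\mu_kt}.
$$
Dyadic summation gives $K(t)\le Ct^{s-1}$ and $|K'(t)|\le Ct^{s-2}$. The kernel $K$ decreases and decays exponentially, so $K\in L^1\cap L^q$ for some $q>1$. Finitely many applications of Young's inequality show that $\psi\in L^\infty$.

For $0\le h'\le h$, split the integral at $t'=h$ to obtain
$$
\sigma|\psi(t+h')-\psi(t)|\le Ch^s\big(|\psi|_{L^\infty}+h^{-1/2}\big).
$$
Average over $h'\in(0,h)$ and use $\frac1h\int_t^{t+h}|\psi|\le h^{-1/2}$. Choosing $h$ with $Ch^s=\sigma/2$ gives $|\psi|_{L^\infty}^2\le C\sigma^{-1/s}$.

Assumption 3.3(a) implies $\sum_kc_k^2\min\{\Lambda,\mu_k\}\le C\Lambda^{1-s}$ for all $\Lambda>0$. Therefore
$$
|A_0v|_H^2=\frac1\sigma\sum_kc_k^2\Big(\mu_k\int_0^\infty e^{-\mu_kt}\psi\,dt\Big)^2\le\frac1\sigma\sum_kc_k^2\min\{|\psi|_{L^\infty}^2,\mu_k\}\le C\sigma^{-1-(1-s)/s}=C\sigma^{-1/s}.\qquad∎
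$$
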